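# Sharing Bases in Multi-Stage Stochastic Linear Programs of Fixed Size: An Exact Method and Nearly Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $T$-period stochastic linear program with independent right-hand sides, each taking $K$ values, has $K^{T-1}$ scenarios. We ask how much of this tree an exact method can avoid when $T$ and the size of each period are fixed. With $d$ state variables, and for any $1\le s<T$, we solve the problem in time $K^{1+d+\cdots+d^{s-1}}+K^{T-1-s}$, up to a polynomial in the bit length of one coefficient. Three-period problems therefore take nearly linear time. Under the minimum-weight clique hypothesis, the resulting exponent is within 3 of the best possible for all $d\ge2$, and within 1 for $d\ge5$. The best exponent is then $T-\log_dT+O(1)$, and it equals $T-2$ when $T\ge3$ and $d\ge 4T-11$. For one state variable it is $\lceil (T-1)/2\rceil$ under the $k$-SUM hypothesis.

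Subject classification: Stochastic programming; computational complexity.

---

The subproblems of a multi-stage stochastic linear program often differ only in their right-hand sides, and many of them have the same optimal basis. Birge [1982] attributed much of the efficiency of his decomposition and partitioning codes to treating such subproblems together. His codes do this in the last period only. He suggested that a more elaborate data structure could reach earlier periods, but he also observed that bases grow as they are passed backward.

This raises a quantitative question. Each period whose realizations can be treated together removes a factor $K$ from the work. How many periods can be removed, by sharing bases or by any other means?

We answer this up to an additive constant, for a fixed horizon and a fixed period size. With $d\ge2$ state variables, about $\log_dT$ periods can be removed. Under a standard hypothesis of fine-grained complexity, no exact algorithm removes more than three further periods. One state variable is exceptional, since half of the periods can then be removed.

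Section 1 gives the model. Section 2 extends the sharing of bases to any number of periods. Section 3 shows that the last $s$ periods of a program can carry out $d^s$ consecutive table lookups. Section 4 combines the two constructions. The results of Sections 2 and 3 are unconditional. The hypotheses enter only in Section 4.

## 1. Problem Formulation

We use the model of Birge [1982]. The decisions $x_t\ge0$ satisfy $A_1x_1=b_1$ and

$$A_tx_t=\xi_t+B_{t-1}x_{t-1},\qquad t=2,\dots,T.$$

The decision $x_t$ may depend on $\xi_2,\dots,\xi_t$, and the expectation of $\sum_t c_tx_t$ is minimized. The matrices and costs are deterministic. The vectors $\xi_t$ are independent, and each takes at most $K$ values $\xi_t^k$, with probabilities $p_t^k>0$.

The program has *period size* $n$ if each $A_t$ has at most $n$ rows and $n$ columns. It has *$d$ state variables* if each $B_t$ has rank at most $d$. In that case we write $B_t=C_tE_t$, where $E_t$ has $d$ rows, and call $E_tx_t$ the state. With $E_T=0$ and $z_{T+1}=0$, the dynamic programming equations are

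$$h_t(r)=\min\{c_tx+z_{t+1}(E_tx):\ A_tx=r,\ x\ge0\},\tag{1}$$

$$z_t(y)=\sum_k p_t^k\,h_t(\xi_t^k+C_{t-1}y),\qquad y\in\mathbb R^d.\tag{2}$$

We assume that no $h_t$ takes the value $-\infty$, as is the case when the variables are bounded. The functions in (1) and (2) are then convex and polyhedral. Subproblems may be infeasible, and we write $Y_t=\{y:z_t(y)<\infty\}$. To *solve* the program is to report infeasibility, or to return $h_1(b_1)$ and an optimal $x_1$ exactly.

The matrices, costs and right-hand sides are integral, and the probabilities are written over a common denominator. Let $L\ge\log_2K$ bound the number of bits in any one of these integers. We count bit operations on a random access machine. Unless stated otherwise, constants in $O(\cdot)$, including those in $L^{O(1)}$, may depend on $n$, $d$ and $T$.

Define $\alpha(d,T)$ as the infimum of the numbers $\alpha\ge1$ with the following property: for every $n$, the $T$-period programs with period size $n$ and $d$ state variables can be solved in time $K^\alpha L^{O(1)}$.

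The deterministic equivalent can be solved in time nearly linear in its size (Cslovjecsek et al. [2021]; see also Dong, Lee and Ye [2021]). This gives $\alpha(d,T)\le T-1$, which is the best general bound that we know of. Forcier, Gaubert and Leclère [2024] prove polynomial solvability in fixed dimension and horizon for a model with more general cost distributions. The hardness results of Dyer and Stougie [2006] and of Hanasusanto, Kuhn and Wiesemann [2016] let the dimension or the horizon grow. The bounds of Lan [2022] and of Zhang and Sun [2022] for cut-sharing methods are polynomial in the reciprocal of the error. Our lower bounds concern exact solution and do not conflict with them.

For a single recourse period, the partition of the right-hand sides by optimal bases goes back to Walkup and Wets [1969]. Garstka and Rutenberg [1973] and Gassmann [1990] use it computationally.

## 2. A Partitioning Method for Several Periods

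The method rests on two observations. First, the pieces of $z_t$ are bounded by hyperplanes with only $O(1)$ different normals, however large $K$ is. This is akin to the finiteness theorem of Aschenbrenner and Hemmecke [2007] for test sets. Second, the $K$ partitions that occur in (2) need not be overlaid in order to evaluate the sum. Because there are so few normals, an orthogonal range query suffices.

We first record a standard search procedure. A *face* of a finite family of hyperplanes is a maximal set of points that have the same position (below, on or above) relative to every hyperplane. Faces are convex and relatively open.

**Proposition 1.** *Let $P$ be a nonempty polyhedron in the nonnegative orthant of fixed dimension, given by $O(1)$ linear relations. Let $\varphi$ be finite, convex, polyhedral and bounded below on $P$. Suppose that $\varphi$ is affine on the intersection of $P$ with each face of some family of hyperplanes, which need not be known. Suppose also that the coefficients of these relations and hyperplanes have at most $\beta$ bits. Then the lexicographically least minimizer of $\varphi$ on $P$ can be found with $\beta^{O(1)}$ evaluations and comparisons of $\varphi$, at points with $O(\beta)$ bits, and $\beta^{O(1)}$ further work.*

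**Proof.** Add the hyperplanes that define $P$ to the family, and let $x^*$ be the lexicographically least minimizer. If the face of $x^*$ had positive dimension, $\varphi$ would be constant on a segment with midpoint $x^*$. One end of that segment would be lexicographically smaller. Hence the face is a point, and $x^*$ has $O(\beta)$ bits.

Let $\psi(u)$ be the minimum of $\varphi$ over the points of $P$ with first coordinate $u$. The function $\psi$ is convex, and its least minimizer is $x_1^*$. Its domain is found by a linear program of fixed size, and we truncate that domain at $2^{O(\beta)}$.

For $u<v$, the inequality $\psi(u)\le\psi(v)$ implies $x_1^*\le v$, and $\psi(u)>\psi(v)$ implies $x_1^*\ge u$. After $O(\beta)$ trisections, the remaining interval contains only one rational with an admissible denominator. Continued fractions identify it (Schrijver [1986], Chapter 6).

Each evaluation of $\psi$ is a problem of the same kind, with one variable fewer and $O(\beta)$ bits. So is the computation of the other coordinates of $x^*$. Induction on the dimension completes the proof. ■

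A *catalog of length $N$* for $z_t$ consists of:

(i) a set $\mathcal N_t$ of $O(1)$ linear forms on $\mathbb R^d$;

(ii) a description of $Y_t$ by $O(1)$ inequalities in these forms;

(iii) $N$ pairs $(P_i,\lambda_i)$, where $\lambda_i$ is an affine function and $P_i$ is defined by restricting each form in $\mathcal N_t$ to an interval. The intervals may be open or closed at either end, unbounded, or single points.

We require that

$$z_t(y)=\sum_{i:\,y\in P_i}\lambda_i(y)\qquad\text{for all } y\in Y_t.\tag{3}$$

The sets $P_i$ may overlap. We also require that $N=K^{O(1)}$, and that all numbers in the catalog have a common denominator, with this denominator and all numerators having $O(L)$ bits.

In the coordinates $(\nu(y))_{\nu\in\mathcal N_t}$, each $P_i$ is a box. The condition $y\in P_i$ is therefore a dominance condition on the vector of endpoints of $P_i$. Open and closed ends are distinguished by the way ties are sorted.

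In fixed dimension, $N$ weighted points can be preprocessed in $N\log^{O(1)}N$ operations so that each dominance sum takes $\log^{O(1)}N$ operations (Bentley [1980]). We use the coefficient vectors of the $\lambda_i$ as weights. After $NL^{O(1)}$ work, any query $y$ with $O(L)$ bits then returns the affine function $\sum_{i:y\in P_i}\lambda_i$ in time $L^{O(1)}$.

Now suppose that a catalog for $z_{t+1}$ is given. Consider the hyperplanes that occur in its descriptions of $Y_{t+1}$ and of the $P_i$, together with the coordinate hyperplanes. Each face $\Gamma$ of this family is contained in $Y_{t+1}$ or disjoint from it. In the first case $z_{t+1}$ is affine on $\Gamma$, by (3).

For a face $\Gamma\subseteq Y_{t+1}$ and a set $S$ of columns, define the *cell*

$$X(\Gamma,S)=\{x:\ E_tx\in\Gamma,\quad x_j>0\ (j\in S),\quad x_j=0\ (j\notin S)\}.$$

Call $x$ *canonical* if it is the lexicographically least optimal solution of (1) for $r=A_tx$. The next result shows that cells can play the part of bases.

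**Proposition 2.** *If one point of a cell is canonical, then all its points are. The images under $A_t$ of the nonempty canonical cells partition $\{r:h_t(r)<\infty\}$, and $A_t$ is injective on each canonical cell.*

**Proof.** Put $\varphi(x)=c_tx+z_{t+1}(E_tx)$. Let $x$ and $x'$ lie in the same cell $X$, and suppose that $x$ is not canonical. Then there is $\bar x\ge0$ with $A_t\bar x=A_tx$ such that $(\varphi(\bar x),\bar x)$ is lexicographically less than $(\varphi(x),x)$.

Since $X$ is convex and relatively open, $x'=\mu x+(1-\mu)x''$ for some $x''\in X$ and $0<\mu<1$. Let $\tilde x=\mu\bar x+(1-\mu)x''$. Then $\tilde x\ge0$ and $A_t\tilde x=A_tx'$. The function $\varphi$ is convex, and it is affine on $X$, so

$$\varphi(\tilde x)-\varphi(x')\le\mu\,(\varphi(\bar x)-\varphi(x)),\qquad \tilde x-x'=\mu(\bar x-x).$$

Thus $x'$ is not canonical. The other assertions hold because every feasible $r$ has exactly one canonical solution, and this solution lies in exactly one cell. ■

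**Proposition 3.** *From a catalog of length $N$ for $z_{t+1}$, a catalog of length $O(KN^d)$ for $z_t$ can be computed in time $KN^dL^{O(1)}$. The description of $Y_t$ alone can be computed from that of $Y_{t+1}$ in time $KL^{O(1)}$.*

**Proof.** We begin with $Y_t$. Fourier–Motzkin elimination of $x$ from

$$A_tx=r,\qquad x\ge0,\qquad E_tx\in Y_{t+1}$$

gives $O(1)$ inequalities $\pi(r)\le\gamma_\pi$. Hence $Y_t$ is described by

$$\pi(C_{t-1}y)\le\gamma_\pi-\max_k\pi(\xi_t^k).\tag{4}$$

Taking a maximum over the realizations in this way is the device of equation (37) in Birge [1982].

Next we list the faces. There are $O(N)$ hyperplanes, in $O(1)$ parallel classes. Since the coordinate hyperplanes are included, the closure of every face has a vertex, and this vertex is the intersection of $d$ of the hyperplanes. We enumerate the $O(N^d)$ vertices and locate each one in every parallel class by binary search.

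A face whose closure contains a given vertex has at most three possible positions in each class. Thus there are $O(N^d)$ faces and $O(N^d)$ cells. Each is described by $O(1)$ equations and strict inequalities. Empty ones are removed by linear programs of fixed size, and duplicates by sorting.

In each remaining cell choose a point $x$ with $O(L)$ bits. Apply Proposition 1 to (1) with $r=A_tx$, evaluating $z_{t+1}$ by queries. This decides whether $x$ is canonical, and by Proposition 2 it decides the same for the whole cell. One further query gives the affine formula for $z_{t+1}$ on $\Gamma$.

The *type* of a cell is its description with the right-hand constants omitted. There are $O(1)$ types. For a canonical cell $X$, Fourier–Motzkin elimination describes $A_tX$ by $O(1)$ relations. Their left-hand sides depend only on the type. Their constants are linear combinations of the constants of $X$, with coefficients that also depend only on the type.

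The cell $X$ is open in the affine space defined by its equations, and $A_t$ is injective on $X$. These equations together with $A_tx=r$ therefore determine $x$ as a linear function of $r$ and the constants. The matrix of this function depends only on the type. Substitution into $c_tx+z_{t+1}(E_tx)$ gives an affine function $h_X$ that equals $h_t$ on $A_tX$.

For each nonempty canonical cell $X$ and each $k$, we enter the pair

$$\Big(\{y:\ \xi_t^k+C_{t-1}y\in A_tX\},\quad y\mapsto p_t^k\,h_X(\xi_t^k+C_{t-1}y)\Big)\tag{5}$$

in the new catalog. A relation whose form in $y$ is zero is either always true or always false, and it is resolved at once. Only $O(1)$ forms occur in (4) and (5). For $y\in Y_t$ and each $k$, exactly one of the sets in (5) contains $y$, by Proposition 2. This gives (3).

It remains to bound the numbers. The formula for $z_{t+1}$ on a face is a sum of $K^{O(1)}$ entries with a common denominator, so it has $O(L)$ bits. Every new number is a polynomial, of bounded degree and with $O(1)$ terms, in such coefficients, the old constants, the input data, and the entries of $C_{t-1}$, $E_t$ and the $O(1)$ matrices used in the eliminations. Hence the new numbers have a common denominator and numerators with $O(L)$ bits. ■

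Write

$$e_s=1+d+\cdots+d^{s-1}.$$

The function $z_{T+1}=0$ has a catalog of length one, and $e_{s+1}=1+de_s$. Proposition 3 therefore shows that $z_{T-s+1}$ has a catalog of length $O(K^{e_s})$. We build the catalogs for the last $s$ periods and search through the other periods.

**Algorithm 1.**

*Step 0.* Choose $1\le s\le T-1$. Compute $Y_T,\dots,Y_2$ by (4). If no $x\ge0$ satisfies $A_1x=b_1$ and $E_1x\in Y_2$, report infeasibility.

*Step 1.* Construct and preprocess the catalogs for $z_T,\dots,z_{T-s+1}$.

*Step 2.* Solve (1) for $t=1$ and $r=b_1$ by Proposition 1. When a value of $z_{T-s+1}$ is needed, query its catalog. When a value of $z_t$ with $t\le T-s$ is needed, use (2), and solve each of the problems in that sum recursively by Proposition 1.

**Theorem 1.** *For fixed $T$ and fixed period size, Algorithm 1 solves a program with $d$ state variables in time*

$$\big(K^{e_s}+K^{T-1-s}\big)L^{O(1)}$$

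*and storage $K^{e_s}L^{O(1)}$.*

**Proof.** Proposition 3 bounds the work in Steps 0 and 1. It also shows that every $z_t$ has a catalog, whether or not that catalog is constructed. Thus Proposition 1 applies in every period, on the known polyhedron

$$\{x\ge0:\ A_tx=r,\ E_tx\in Y_{t+1}\}.$$

The recursion has bounded depth, so all query points have $O(L)$ bits. By (5), the terms of (2) at such a point have a common denominator with $O(L)$ bits.

For $2\le t\le T-s$, one evaluation of $z_t$ takes $KL^{O(1)}$ evaluations of $z_{t+1}$ and a comparable amount of other work. There are $T-1-s$ such periods. The recursion is carried out depth first, which gives the storage bound. ■

With $s=1$ and $T\ge3$, the time is $K^{T-2}L^{O(1)}$ and the storage is $KL^{O(1)}$. In particular, a three-period problem is solved in time $KL^{O(1)}$, although its deterministic equivalent has $K^2$ scenarios. For $d=1$ we have $e_s=s$, and balancing the two terms is the meet-in-the-middle idea of Horowitz and Sahni [1974].

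## 3. A Family of Hard Problems

We now show that the growth of $e_s$ reflects what the last periods of a program can compute.

A *lookup problem* has $F$ blocks and $J$ lookups per block, where $F$ and $J$ are fixed. Put $m=FJ$, and let lookup $j\in\{1,\dots,m\}$ belong to block $b(j)=\lceil j/J\rceil$. An instance has two integer parameters $M,W\ge1$.

An *assignment* $a=(a_1,\dots,a_F)$ takes each $a_b$ from a given nonempty set of at most $M$ elements. Lookup $j$ has the index

$$i_j(a)=\sum_{u\le b(j)}\phi_{ju}(a_u),$$

where the $\phi_{ju}$ are given nonnegative integer functions such that $i_j(a)<M$ for all $a$. It also has a table $w_j:\{0,\dots,M-1\}\to\{0,\dots,W\}$. Given an integer $1\le\theta\le mW+1$, we must decide whether

$$w(a)=\sum_{j=1}^m w_j(i_j(a))<\theta\tag{6}$$

for some assignment. A block with fewer than $J$ lookups can be filled with zero tables.

**Theorem 2.** *Let $d\ge2$, $s\ge1$ and $F=T-1-s\ge1$. Consider a lookup problem with $F$ blocks and $J=d^s$, and put $\beta=\log_2(2MW)$. The problem can be decided with $M\beta^{O(1)}$ work and the solution of $O(\beta)$ programs. Each program has $T$ periods, $d$ state variables, $K=O(M)$ and $L=O(\beta)$.*

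*The programs have relatively complete recourse. Their matrices depend only on $d$ and $T$, have entries in $\{0,\pm1\}$, and have period size linear in $d$. It is enough to obtain the optimal values alone, or optimal first-period decisions alone.*

The proof occupies the rest of this section. It multiplies linear pieces by composing folding maps, an idea familiar from lower bounds for neural networks (Telgarsky [2016]). Here the folds must be produced by convex minimization, and the number composed must grow by a factor $d$ with each period.

A *ruler* is a convex piecewise linear function $f:\mathbb R\to\mathbb R$ with integer slopes and a finite, nonempty set of breakpoints. Let $D_f(x)$ be the distance from $x$ to the nearest breakpoint. This function is piecewise linear with slopes $\pm1$. Although it is not convex in general, it is the solution of a convex problem.

**Proposition 4.** *Let $f$ be a ruler and $0<\varepsilon\le\frac12$. For all $x$ and $y$,*

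$$f(x+y)+f(x-y)-\varepsilon y\ \ge\ 2f(x)-\varepsilon D_f(x)+\varepsilon\,|y-D_f(x)|,\tag{7}$$

*with equality at $y=D_f(x)$.*

**Proof.** Let $\kappa_\sigma\ge1$ be the increase in slope at the breakpoint $\sigma$. Then

$$f(x+y)+f(x-y)-2f(x)=\sum_\sigma\kappa_\sigma\max\{0,\ |y|-|x-\sigma|\}.$$

The sum vanishes at $y=D_f(x)$, and it is always at least $\max\{0,y-D_f(x)\}$. Subtract $\varepsilon y$ and use $1-\varepsilon\ge\varepsilon$. ■

A pair $(\sigma,\rho)$ of positive numbers is a *mark* of $f$ if $\sigma$ is a breakpoint and $f$ is affine on $[\sigma,\sigma+2\rho]$. In that case

$$D_f(x)=x-\sigma\qquad\text{for }\sigma\le x\le\sigma+\rho.\tag{8}$$

Let the integer $\Lambda$ bound the absolute slopes of $f$. Put $R=4\Lambda$ and

$$G(x,y)=2f(x+y)+2f(x-y)-y,$$

and define

$$f^+(y_0)=\min_{y_1,\dots,y_{d-1}}\ \sum_{i=1}^{d-1}R^{d-i}\,G(y_{i-1},y_i)+f(y_{d-1}).\tag{9}$$

**Proposition 5.** *The minimum in (9) is attained at the iterates $y_i=D_f^{\,i}(y_0)$. The function $f^+$ is convex and piecewise linear, with integer slopes of absolute value at most $5d\Lambda R^{d-1}$.*

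*Suppose that $(\sigma_1,\rho_1),\dots,(\sigma_d,\rho_d)$ are marks of $f$ with $\sigma_{i+1}+2\rho_{i+1}\le\rho_i$ for $i<d$. Then $f^+$ is a ruler, and $(\sigma_1+\cdots+\sigma_d,\ \rho_d)$ is a mark of $f^+$.*

**Proof.** Write $D=D_f$, $y_i^*=D^i(y_0)$ and $\delta_i=|y_i-y_i^*|$, so that $\delta_0=0$. The function $G$ is $4\Lambda$-Lipschitz in its first argument. Together with (7) for $\varepsilon=\frac12$, this gives

$$G(y_{i-1},y_i)\ge G(y_{i-1}^*,y_i^*)+\delta_i-R\,\delta_{i-1}.$$

Also $f(y_{d-1})\ge f(y^*_{d-1})-R\,\delta_{d-1}$. When these inequalities are added with the weights in (9), the terms in $\delta_i$ cancel. Hence $y^*$ is optimal, and

$$f^+(x)=\sum_{i=1}^{d-1}R^{d-i}\big[4f(D^{i-1}(x))-D^i(x)\big]+f(D^{d-1}(x)).\tag{10}$$

This formula shows that $f^+$ has finitely many pieces, and it gives the assertions about slopes. Convexity holds because (9) is a partial minimum of a convex function.

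Now let $x=\sigma_1+\cdots+\sigma_d+u$, where $-\sigma_d\le u\le2\rho_d$. Downward induction on $i$ gives

$$0\le\sigma_{i+1}+\cdots+\sigma_d+u\le\rho_i,\qquad 1\le i\le d-1.$$

By (8), $D^i(x)$ equals the middle expression, and $D^{i-1}(x)\in[\sigma_i,\sigma_i+\rho_i]$. Every bracket in (10) is therefore affine in $u$. The last term is $f(\sigma_d+u)$, which has a breakpoint at $u=0$ and is affine for $0\le u\le2\rho_d$. ■

We next store the tables in a ruler. Define scales and breakpoints by

$$\ell_m=mW+1,\qquad \ell_{j-1}=(4M+2)\,\ell_j,\qquad \sigma_j(i)=4(i+1)\,\ell_j-w_j(i),$$

for $1\le j\le m$ and $0\le i<M$. Induction on $j'$ shows that

$$4M(\ell_{j+1}+\cdots+\ell_{j'})+2\ell_{j'}\le\ell_j,\qquad 0\le j<j'\le m.\tag{11}$$

Let

$$f_0(x)=\sum_{j,i}|x-\sigma_j(i)|.$$

Since $(4i+3)\ell_j\le\sigma_j(i)\le(4i+4)\ell_j$, no breakpoint lies in the interval $(\sigma_j(i),\ \sigma_j(i)+2\ell_j)$. Thus each $(\sigma_j(i),\ell_j)$ is a mark of $f_0$.

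Put $f_r=f_{r-1}^+$ for $r=1,\dots,s$. We claim that for any run of $d^r$ consecutive lookups $j+1,\dots,j'$, and any indices,

$$\big(\sigma_{j+1}(i_{j+1})+\cdots+\sigma_{j'}(i_{j'}),\ \ell_{j'}\big)\quad\text{is a mark of } f_r.\tag{12}$$

This holds for $r=0$. For the induction step, split the run into $d$ equal parts. By (11), the marks of these parts satisfy the condition of Proposition 5, which gives (12).

From now on write $f=f_s$ and $D=D_f$, and let $\Lambda$ be the slope bound for $f$ supplied by Proposition 5. It has $O(\beta)$ bits. By (8) and (12), one application of $D$ can perform the $J=d^s$ lookups of a block.

Each earlier period must now do two things. It must supply a random block $a_b$, and it must pass the ruler backward so that its predecessors can use it. Let the $a_b$ be independent and uniform, and define the shifts

$$\tau_1(a_1)=-\theta+\sum_{j=1}^m4\ell_j\,(1+\phi_{j1}(a_1)),\qquad \tau_b(a_b)=\sum_{j>(b-1)J}4\ell_j\,\phi_{jb}(a_b)\quad(b\ge2).$$

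Let $\varepsilon_b=8^{-b}$, and let $0<\omega\le\omega_0=8^{-F}/(\Lambda+1)$. Put $g_F=f$, and for $b=F-1,\dots,1$ define

$$g_b(x)=\min_y\Big\{\tfrac12g_{b+1}(x+y)+\tfrac12g_{b+1}(x-y)-\varepsilon_by+\omega\,\mathbb E\,g_{b+1}\big(y+\tau_{b+1}(a_{b+1})\big)\Big\}.\tag{13}$$

Finally, let $Z(x)=\mathbb E\,g_1(x+\tau_1(a_1))$.

**Proposition 6.** *The minimum in (13) is attained at $y=D(x)$. For $0<\omega\le\omega_0$, the function $Z$ is a polynomial in $\omega$ of degree at most $F-1$, whose coefficients are piecewise linear in $x$. The coefficient of $\omega^{F-1}$ is $\Phi(x)=\mathbb E\,f(v_F)$, where*

$$v_1=x+\tau_1(a_1),\qquad v_{b+1}=D(v_b)+\tau_{b+1}(a_{b+1}).\tag{14}$$

**Proof.** We show by downward induction that $g_b-f$ is $2\varepsilon_b$-Lipschitz. This is clear for $b=F$. Suppose that it holds for $b+1$, so that $g_{b+1}-f$ is $(\varepsilon_b/4)$-Lipschitz.

The expression in braces in (13) is the sum of

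$$\tfrac12f(x+y)+\tfrac12f(x-y)-\varepsilon_by$$

and a function of $y$ with Lipschitz constant at most $\varepsilon_b/4+\omega(\Lambda+1)\le\varepsilon_b/2$. By (7) with $\varepsilon=2\varepsilon_b$, the first summand exceeds its value at $y=D(x)$ by at least $\varepsilon_b|y-D(x)|$. Hence $y=D(x)$ is optimal, and

$$g_b(x)=\tfrac12g_{b+1}(x+D(x))+\tfrac12g_{b+1}(x-D(x))-\varepsilon_bD(x)+\omega\,\mathbb E\,g_{b+1}\big(D(x)+\tau_{b+1}(a_{b+1})\big).\tag{15}$$

We have $\frac12f(x+D(x))+\frac12f(x-D(x))=f(x)$, and the maps $x\mapsto x\pm D(x)$ are 2-Lipschitz. Thus $g_b-f$ has Lipschitz constant at most $\varepsilon_b/2+\varepsilon_b+\varepsilon_b/4<2\varepsilon_b$. This completes the induction.

The function $D$ does not depend on $\omega$. By (15), $g_b$ is therefore a polynomial in $\omega$ of degree at most $F-b$, and only the last term of (15) contributes to the coefficient of $\omega^{F-b}$. This gives (14). ■

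In the rest of the paper, a prime on a function denotes its right derivative.

**Proposition 7.** *Some assignment satisfies (6) if and only if $\Phi'(\theta)>\Phi'(0)$.*

**Proof.** Fix an assignment $a$ and a point $x\in[0,\theta+1]$. For $j>(b-1)J$, let

$$i_j^b=\sum_{u\le b}\phi_{ju}(a_u).$$

This partial index lies in $\{0,\dots,M-1\}$, and it equals $i_j=i_j(a)$ when $b(j)=b$. Put $S_b=\sum_{b(j)=b}\sigma_j(i_j)$. By (12), $(S_b,\ell_{bJ})$ is a mark of $f$. We claim that

$$v_b-S_b=x-\theta+\sum_{j\le bJ}w_j(i_j)+\sum_{j>bJ}4(i_j^b+1)\,\ell_j.\tag{16}$$

For $b=1$ this follows from the definitions. Suppose that it holds for some $b<F$. The right side is at least $4\ell_m-\theta>0$. Since $x-\theta+\sum_{j\le bJ}w_j(i_j)\le\ell_m$, it is at most $\ell_{bJ}$ by (11). Hence $D(v_b)=v_b-S_b$ by (8). Adding $\tau_{b+1}(a_{b+1})$ and subtracting $S_{b+1}$ gives (16) for $b+1$.

For $b=F$ we obtain

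$$f(v_F)=f\big(S_F+x-\theta+w(a)\big),\qquad 0\le x\le\theta+1.$$

If $w(a)\ge\theta$, the argument stays in $[S_F,S_F+2\ell_m]$, where $f$ is affine. The right derivatives at $x=0$ and $x=\theta$ are then equal.

If $w(a)<\theta$, this convex function of $x$ has a breakpoint at $\theta-w(a)\in(0,\theta]$. Its right derivative at $\theta$ is then strictly larger than at $0$. Averaging over $a$ proves the result. ■

**Proof of Theorem 2.** We first realize $Z$ as the function $z_2$ of a program. We allow the realizations of period $t$ to have positive rational weights with any total $q_t$. This is no more general than the model of Section 1: divide the weights by $q_t$ and multiply $c_t$ by $q_2\cdots q_t$, which leaves $z_2$ unchanged. A known common factor then makes all costs integral.

The state is $y=(y_0,\dots,y_{d-1})$. A realization names a shift $\tau$ and a form $\nu$ from the fixed list of forms $y_i$ and $y_{i-1}\pm y_i$. The new state $\hat y$ must satisfy

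$$\hat y_0=\nu(y)+\tau,\tag{17}$$

and its other coordinates are free. We describe the periods backward, together with their optimal values as functions of $\hat y_0$.

(i) Period $T$ has cost $|\hat y_0|$.

(ii) Period $T-r$, for $1\le r\le s$, has value $f_r$. Its cost consists of the linear terms $-R^{d-i}\hat y_i$ in (9), with $R$ chosen for $f_{r-1}$. The next period has one realization for each of the $2d-1$ occurrences of $f_{r-1}$ in (9), with the corresponding form and weight and with shift zero. When $r=1$, each of these is replaced by $mM$ realizations with the same form and weight and with shifts $-\sigma_j(i)$. These produce $f_0$.

(iii) Period $b+1$, for $1\le b<F$, has value $g_b$. Its cost is $-\varepsilon_b\hat y_1$, and the at most $M+2$ realizations of the next period are read from (13). This agrees with (ii), because period $F+1=T-s$ has value $f_s=g_F$.

(iv) Period 2 has equally likely realizations with form $y_0$ and shifts $\tau_1(a_1)$. Period 1 chooses $y_0=x\in[\bar x,\bar x+1]$ at cost $\gamma x$ and sets the other coordinates to zero. Here $\bar x\in\{0,\theta\}$, and $\gamma$ is chosen below.

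The choice of $\nu$ must be expressed through the right-hand side. Restrict the state of period $t$ to $[-H_t,H_t]^d$, where $H_1=\ell_0$ and $H_t=(d+2)H_{t-1}$. For every form $\nu$ in the list, impose

$$\xi_\nu^-\le\hat y_0-\nu(y)\le\xi_\nu^+ .$$

A realization sets $\xi_\nu^\pm=\tau$ for its own form, and $\xi_\nu^\pm=\pm2H_t$ for the others. The latter constraints are redundant on the boxes.

All shifts have absolute value at most $\ell_0$, so (17) gives $|\hat y_0|\le3H_{t-1}$. Thus recourse is relatively complete. By (11) and (12), each $f_r$ has a breakpoint in $[0,\ell_0]$, so $D_{f_r}(x)\le|x|+\ell_0$. The minimizers in Propositions 5 and 6 are therefore bounded by $3H_{t-1}+(d-1)\ell_0\le H_t$. By backward induction, the boxes do not change the value of any state that lies in its box.

Adding slacks and splitting free variables gives the standard form. The matrices are as stated in the theorem. Each $B_t$ has rank at most $d$, because the rows of a period involve the preceding decision only through $y$. We have $K=O(M)$ and $L=O(\beta)$.

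It remains to extract the answer. By (15), the slopes of $Z$ are integer multiples of $1/\Delta$, for a known integer $\Delta$ with $O(\beta)$ bits. Their absolute values are at most $\Lambda+1$. If $\gamma$ is an odd multiple of $1/(2\Delta)$, then $\gamma x+Z(x)$ has a unique minimizer on $[\bar x,\bar x+1]$. This minimizer is $\bar x$ exactly when $\gamma+Z'(\bar x)>0$.

An optimal decision reveals whether this is so. The optimal value also reveals it, by comparison with $\gamma\bar x+Z(\bar x)$, where $Z(\bar x)$ is obtained from one program with $\gamma>\Lambda+1$. In either case, binary search on $\gamma$ finds $Z'(\bar x)$ with $O(\beta)$ programs.

Do this for $\bar x=0$ and $\bar x=\theta$, and for $\omega=\omega_0/F,\ 2\omega_0/F,\dots,\omega_0$. By Proposition 6, interpolation in $\omega$ gives $\Phi'(0)$ and $\Phi'(\theta)$; this use of interpolation follows Valiant [1979]. Proposition 7 then decides the lookup problem. ■

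## 4. Complexity Results

We use three standard conjectures. Each is needed only for the part of Theorem 3 that names it.

*The $k$-SUM hypothesis* (see Abboud and Lewi [2013]). Let $k\ge3$ and $\delta>0$. Given $k$ lists of $K$ integers with $O(\log K)$ bits, one cannot decide in time $O(K^{\lceil k/2\rceil-\delta})$ whether some choice of one integer from each list has sum zero.

*The minimum-weight clique hypothesis* (see Lincoln, Vassilevska Williams and Williams [2018]). For every $k\ge3$ and $\delta>0$ there is a $c$ such that the minimum weight of a $k$-clique, in a graph with $V$ vertices and edge weights in $\{1,\dots,V^c\}$, cannot be found in time $O(V^{k-\delta})$.

*The strong exponential time hypothesis* (Impagliazzo and Paturi [2001]). For every $\delta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $v$ variables cannot be decided in time $O(2^{(1-\delta)v})$.

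**Theorem 3.** *Let $T\ge3$.*

*(a) Unconditionally, $\alpha(d,T)\le\min_{1\le s<T}\max\{e_s,\ T-1-s\}\le T-2$.*

*(b) Under the $k$-SUM hypothesis, $\alpha(1,T)=\lceil(T-1)/2\rceil$.*

*(c) Assume the minimum-weight clique hypothesis, and let $d\ge2$. Let $s^*$ be the least positive integer $s$ with $d^s\ge4(T-1-s)-3$. Then*

$$T-1-s^*\ \le\ \alpha(d,T)\ \le\ T+2-s^*,\tag{18}$$

*and the upper bound improves to $T-s^*$ when $d\ge5$. Consequently*

$$\alpha(d,T)=T-\log_dT+O(1),$$

*with an absolute constant. Moreover, $\alpha(d,T)=T-1-s$ whenever $e_s\le T-1-s\le(d^s+3)/4$. In particular, $\alpha(d,T)=T-2$ when $d\ge4T-11$.*

*(d) Under the strong exponential time hypothesis, $\alpha(d,T)\to T-2$ as $d\to\infty$ for each $T$, and $\alpha(d,T)/T\to1$ as $T\to\infty$ for each $d\ge2$.*

**Proof.** Part (a) follows from Theorem 1.

For (b), the upper bound follows from $e_s=s$. The case $T=3$ needs no lower bound, since $\alpha\ge1$. For $T\ge4$, take $T-1$ lists and let $\xi_2,\dots,\xi_T$ be uniform on them. Use the scalar state $y_t=y_{t-1}+\xi_t$ and the final cost $|y_T|$. Then

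$$z_2(x)=\mathbb E\,|x+\xi_2+\cdots+\xi_T|.$$

A zero sum exists exactly when $z_2'(0)>z_2'(-1)$. These derivatives are found as in the proof of Theorem 2.

For (c), suppose that $F=T-1-s\ge1$ and $d^s\ge4F-3$. We show that $\alpha(d,T)\ge F$. This is trivial for $F=1$, so let $F\ge2$.

Consider the minimum-weight $2F$-clique problem on the vertices $0,\dots,V-1$. Give loops and missing edges a weight larger than that of any clique. Let block $b$ choose two vertices $u_{2b-1}$ and $u_{2b}$. For each pair $p<q$, introduce a lookup in block $\lceil q/2\rceil$. Its index is $Vu_p+u_q$, and its table lists the edge weights. Block $b$ then has $4b-3\le d^s$ lookups, and $M=V^2$.

Binary search on $\theta$ finds the minimum clique weight. By Theorem 2, an algorithm with exponent $\alpha<F$ would find this weight in time $V^{2\alpha}\log^{O(1)}V$, for every polynomial bound on the edge weights. This contradicts the hypothesis.

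Now $s^*\le T-2$. Taking $s=s^*$ and $F=T-1-s^*$ gives the lower bound in (18). For the upper bound, let $g=3$ in general and $g=1$ when $d\ge5$. In both cases $d^{g-1}(d-1)\ge4$.

If $s^*\le g$, then $\alpha(d,T)\le T-2\le F+g$. Otherwise, the minimality of $s^*$ gives $d^{s^*-1}\le4F$, and so

$$e_{s^*-g}<\frac{d^{s^*-g}}{d-1}\le\frac{4F}{d^{g-1}(d-1)}\le F.$$

Part (a) with $s=s^*-g$ again gives $\alpha(d,T)\le F+g$.

The definition of $s^*$ gives $s^*\le\lceil\log_d4T\rceil$. It also gives $4T\le d^{s^*}+4s^*+7\le7d^{s^*}$. Hence $|s^*-\log_dT|\le3$. The exact values follow because, in the stated range, the lower bound $T-1-s$ meets the bound in (a).

For (d), take a $k$-CNF formula with $v$ variables, and let $F=T-1-s\ge1$. After padding, split the variables into $Fk$ equal groups, and place $k$ groups in each block. Introduce one lookup for each set of $k$ groups, and put it in the last block that it involves. Its index concatenates the values of these groups, so that $M=2^{v/F}$.

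Assign each clause to one lookup that contains all its variables, and let each table count the violated clauses assigned to it. With $\theta=1$, condition (6) expresses satisfiability. There are at most $(Fk)^k$ lookups.

Given $\delta>0$, choose $k$ by the hypothesis. Theorem 2 gives

$$\alpha(d,T)\ge(1-\delta)(T-1-s)\qquad\text{whenever } d^s\ge(Tk)^k.$$

For fixed $T$ and large $d$ we may take $s=1$. For fixed $d$ and large $T$ we may take $s=\lceil k\log_d(Tk)\rceil=o(T)$. Together with (a), this proves both limits. ■

Table I gives some values. Since $\alpha(d,T)$ is nondecreasing in $d$, the lower bound in (b) applies to every $d$.

**Table I. Bounds on $\alpha(d,T)$**

| | $T=3$ | $T=4$ | $T=5$ | $T=10$ | $T=30$ | $T=100$ |
|---|---|---|---|---|---|---|
| $d=1$ | 1 | 2 | 2 | 5 | 15 | 50 |
| $d=2$ | 1 | 2 | 2–3 | 5–7 | 22–25 | 90–93 |
| $d=5$ | 1 | 2 | 2–3 | 7 | 26–27 | 95–96 |
| $d=20$ | 1 | 2 | 3 | 7–8 | 27 | 97 |
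| $d=400$ | 1 | 2 | 3 | 8 | 28 | 98 |
| Full tree | 2 | 3 | 4 | 9 | 29 | 99 |

The upper bounds are unconditional. The lower bounds assume the $k$-SUM and minimum-weight clique hypotheses.

## 5. Summary

For a fixed horizon and period size, and independent discrete right-hand sides, bases can be shared in any number of periods. Sharing them in the last $s$ periods costs about $K^{1+d+\cdots+d^{s-1}}$ operations and saves a factor $K^s$ in the rest of the tree. Under the stated hypotheses, the best choice of $s$ gives an exponent that is optimal for one state variable and within 3 of optimal otherwise. When the number of state variables is at least about four times the number of periods, no exact method can save more in the exponent than the single period in which Birge's codes share bases.

These results concern growth in $K$. The constants and the powers of $L$ in Theorem 1 increase rapidly with the horizon and the period size, and we make no claim about the practical speed of Algorithm 1. The programs of Section 3 use very unequal probabilities. We do not know whether the same lower bounds hold for equally likely realizations, nor how to close the remaining gaps in Table I.
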